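# Euler Error of Minibatch Optimal Transport Flows: The Rates $1/n$ and $1/\sqrt k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with minibatch optimal transport (OT) offers two ways to reduce integration error: more Euler steps $n$, or a larger coupling minibatch $k$. For a Gaussian source and a finitely supported target, Boïté, Delon and Nadjahi (2026) conjectured that the error decays as $1/n$ and as $1/\sqrt k$. We prove that for every such target the error is at most $C(1/(n\sqrt k)+1/k)$, so the two gains multiply whenever $k\ge n^2$. For each fixed $k$ we prove the rate $1/n$. This holds without logarithms if no three atoms form a right angle, and up to a polylogarithmic factor otherwise. Two atoms of unequal mass show that none of these rates can be improved.

## 1 Introduction

The cost of sampling from a flow model is the number of times its velocity field is evaluated (Lipman et al., 2023). Straighter paths need fewer evaluations. A common way to straighten them is to pair noise with data by solving an OT problem inside each training minibatch (Pooladian et al., 2023; Tong et al., 2024). Computation can therefore be spent in two places, on the minibatch during training or on the solver during sampling.

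Boïté et al. (2026, §4.4) asked how these resources compare. They defined $\mathscr E_{n,k}$ as the mean distance between the outputs of the $n$-step Euler scheme and of the exact flow, at minibatch size $k$. For two atoms of equal mass on the line, they showed that $\log\mathscr E_{n,1}\sim-\frac{2\pi}{\sqrt3}n^{2/3}$ and $\log\mathscr E_{1,k}\sim-\frac12\log k$. For general discrete targets they conjectured, from simulations, decay as $1/n$ and $1/\sqrt k$.

The classical analysis of Euler's method does not answer this question. The terminal map is discontinuous, and the Lipschitz constant of the velocity diverges both as $t\to1$ and as $k\to\infty$. Moreover, when $k$ is large, one Euler step can carry a point into a region that the exact flow visits with exponentially small probability. Its fate is then decided by rare minibatches.

Chen and Levine (2026) analyze the averaged minibatch coupling through the conditional covariance of its velocity target, which they bound by excess transport cost using conditional orthogonality. Their estimates are averages over the coupling, and their integration results concern one step. Similar quantities appear in our proofs, along individual trajectories.

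**Contributions.** For a Gaussian source and a finitely supported target in any dimension, we prove:

1. $\mathscr E_{n,k}\le C\big(1/(n\sqrt k)+1/k\big)$ for all $n$ and $k$ (Theorem 4.3).
2. $\mathscr E_{n,k}\le C_k/n$ for atoms in general position, and $\mathscr E_{n,k}\le C_k(\log n)^{C_k}/n$ for all atoms (Theorem 4.6).
3. Matching lower bounds for two-atom targets, at every fixed $n$ and at every fixed $k$ (Theorem 4.7).

**Related works.** Boïté et al. (2026) prove that the flow is well posed and that its terminal map differs from the OT map on a set of mass $O(k^{-1/2})$. Their bounds imply the case $n=1$ of our first result. Jeon (2026) finds the exact asymptotic distance between the averaged coupling and the OT plan. Xu (2026) identifies an exact Dirichlet law in random assignment, which we use. To our knowledge, no rate for $\mathscr E_{n,k}$ with $n\ge2$ was known for general discrete targets. Appendix A discusses further work.

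## 2 Preliminaries

**Minibatch couplings.** Let $\mu=\mathcal N(0,I_d)$, with density $\varphi$. Let $\nu=\sum_{j=1}^Mq_j\delta_{v_j}$, with $M\ge2$ distinct atoms and all $q_j>0$. Draw $k$ independent points from each measure, match them optimally for the quadratic cost, and select a matched pair $(X_0,X_1)$ uniformly. Its law is $\pi_k$. We call the index of the atom its *label*.

Let $a_j(x)$ be the probability that a given point $x$, batched with $k-1$ random source points, receives label $j$. Then $\pi_k(dx,\{v_j\})=f_j(x)\,dx$, where $f_j=\varphi a_j$.

**The flow.** Put $X_t=(1-t)X_0+tX_1$. The velocity is $\mathbb E[X_1-X_0\mid X_t=x]$. By Boïté et al. (2026, §4.2), it generates a unique flow on $[0,1)$, which pushes $\mu$ to the law of $X_t$. For almost every starting point $x$, the flow converges to an atom $F_k(x)$, and $(F_k)_\#\mu=\nu$.

We use the variables $s=t/(1-t)$ and $z=x/(1-t)$. Define
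$$\rho_s(z)=\sum_jf_j(z-sv_j),\qquad w_j(s,z)=\frac{f_j(z-sv_j)}{\rho_s(z)},$$
$$m=\sum_jw_jv_j,\qquad \Sigma=\sum_jw_j(v_j-m)(v_j-m)^\top .$$
Here $\rho_s$ is the density of $X_0+sX_1$, and $\Sigma/(1-t)^2$ is the conditional covariance of the velocity target. The flow becomes $z'=m(s,z)$ with $z(0)=x$. We write $\zeta=z/s$, so that $F_k(x)=\lim_{s\to\infty}\zeta(s)$.

**Euler error.** In these variables, $n$ uniform Euler steps in $t$ are exactly
$$\hat z_0=x,\qquad \hat z_{r+1}=\hat z_r+\Delta_r\,m(s_r,\hat z_r),\qquad F_{n,k}(x)=m(s_{n-1},\hat z_{n-1}).$$
The *grid times* are $s_r=r/(n-r)$ for $0\le r\le n-1$, and $\Delta_r=s_{r+1}-s_r$. The error is
$$\mathscr E_{n,k}=\mathbb E_{X\sim\mu}\,|F_{n,k}(X)-F_k(X)|.$$

We write $\hat z(s)$ for the piecewise linear interpolation, and set $h=1/n$ and $\varepsilon=k^{-1/2}$. Then
$$h\le\Delta_r=h(1+s_r)(1+s_{r+1})\le2h(1+s_r)^2.\tag{1}$$
The standard normal distribution function is $\Phi=1-\bar\Phi$. Positive constants $c,C$ depend on $\nu$ and may change between occurrences.

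## 3 Minibatch OT as a Random Laguerre Diagram

For prices $g\in\mathbb R^M$, taken modulo constants, let $\mathcal C_j(g)$ be the set of $x$ for which $j$ maximizes $\langle x,v_l\rangle-g_l$. Put $p_j(g)=\mu(\mathcal C_j(g))$. The population prices $g^*$ solve $p(g^*)=q$.

Let $N$ be the vector of label counts in the target batch, and suppose that all $N_j\ge1$. Let $-G_j$ be the largest total inner product obtained by assigning $k-1$ random source points to labels with counts $N-e_j$. An additional point $x$ then receives the label that maximizes $\langle x,v_j\rangle-G_j$.

**Proposition 3.1** (Xu, 2026, Theorem 2). *Conditionally on $N$, the vector $p(G)$ has the law $\mathrm{Dirichlet}(N)$.*

For completeness, we prove this in the form with repeated targets that we need. All proofs are in Appendix B.

Set $\Xi=G-g^*$ and $\|\Xi\|=\max_{j,l}(\Xi_j-\Xi_l)$. If some $N_j=0$, an event of probability at most $Ce^{-ck}$, set $\Xi=0$. Define
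$$\eta_j=\langle z,v_j\rangle-g_j^*-\tfrac s2|v_j|^2,\qquad d_{jl}=\tfrac12|v_j-v_l|^2.$$
Expanding the Gaussian factor gives $w_j\propto e^{s(\eta_j+g_j^*)}P_j$, where
$$P_j:=a_j(z-sv_j)=\mathbb P\big(\Xi_j-\Xi_l\le\eta_j-\eta_l-sd_{jl}\ \ \forall l\big)+O(e^{-ck}).\tag{2}$$

The *margin* of label $i$ is
$$B_i=\min_{l\ne i}(\eta_i-\eta_l-sd_{il})=\min_{l\ne i}\big(\langle z-sv_i,v_i-v_l\rangle-g_i^*+g_l^*\big).$$
Twice its negative part is the excess cost of the pair $(z-sv_i,v_i)$. Averaged over $\pi_k$, this is the cost residue of Chen and Levine (2026). An Euler step moves $z-sv_i$ by $\Delta_r(m-v_i)$, so
$$B_i(s_{r+1})\ge B_i(s_r)-C\Delta_r\big(1-w_i(s_r,\hat z_r)\big).\tag{3}$$
Thus (2) lets excess cost control label uncertainty, and (3) lets uncertainty control the growth of excess cost.

## 4 Main Results

### 4.1 On the minibatch size

Constants in this subsection do not depend on $n$ or $k$. We first describe the prices far into their tails.

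**Proposition 4.1.** *There are $t_0>0$ and $\tau_{ij}=\tau_{ji}>0$ such that, for all large $k$ and all $i\ne j$:*

*(a) $\mathbb P(\|\Xi\|\ge t)\le Ce^{-ck\min(t,1)^2}$ for $t\ge0$.*

*(b) $\mathbb P(\Xi_l-\Xi_i\ge t\ \ \forall l\ne i)\ge ce^{-Ckt^2}$ for $0\le t\le t_0$.*

*(c) $\big|\log\mathbb P(\Xi_i-\Xi_j\ge t)-\log\bar\Phi\big(t/(\tau_{ij}\varepsilon)\big)\big|\le C\varepsilon(1+t/\varepsilon)^3$ for $0\le t\le t_0$.*

Parts (a) and (b) show that a trajectory with little excess cost keeps its label.

**Lemma 4.2.** *There are $\theta,K>0$ such that the following holds for all large $k$ and all $n\ge2$. Say that $x$ is* captured by $i$ *if its Euler trajectory has $B_i\ge-\theta\sigma$ at some grid time $\sigma\in[K\varepsilon,1]$. In that case $|F_{n,k}(x)-v_i|\le C\varepsilon h$. For almost every $x$, capture by $i$ for all large $n$ implies $F_k(x)=v_i$.*

Only points within $O(\varepsilon)$ of a cell boundary can escape capture by their OT label. Part (c) says that this layer is almost symmetric. We use the symmetry to show that only a fraction $O(h+\varepsilon)$ of the layer escapes.

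**Theorem 4.3.** *For every finitely supported $\nu$ there is $C$ such that, for all $n,k\ge1$,*
$$\mathscr E_{n,k}\le C\Big(\frac1{n\sqrt k}+\frac1k\Big).$$
*In particular, $\mathscr E_{n,k}=O(1/\sqrt k)$ uniformly in $n$, and $\mathscr E_{n,k}\le2C/(n\sqrt k)$ whenever $k\ge n^2$.*

### 4.2 On the number of steps

We now fix $k$ and allow constants to depend on it.

**Assumption 4.4** (General position). If the open ball with diameter $[v_i,v_j]$ contains no atom, then its boundary contains no atom other than $v_i$ and $v_j$.

By Thales' theorem, this holds when no three atoms form a right angle. It therefore holds almost surely for atoms drawn from a density, as in the synthetic experiments of Boïté et al. (2026).

Let $\lambda_2(s)$ be the second largest eigenvalue of $\Sigma$ along the exact trajectory, with $\lambda_2=0$ if $d=1$. The next bound says that errors can be strongly amplified only where the density is small.

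**Proposition 4.5.** *There is $p>0$ such that, if $\max(2,|x|)\le T\le n-1$ and*
$$\delta_T(x):=hT^p\,\frac{\varphi(x)}{\rho_T(z(T))}\exp\Big(-\frac12\int_0^Ts\lambda_2(s)\,ds\Big)\le T^{-3},$$
*then $|\hat z(T)-z(T)|\le\delta_T(x)$.*

This already gives the rate $1/n$ up to logarithms. To remove them, we derive a Lyapunov function from conditional orthogonality. It shows that a trajectory accumulates a large $\int s\lambda_2$ unless it soon reaches a region where only two atoms compete.

**Theorem 4.6.** *For every finitely supported $\nu$ and every $k$, there is $C_k$ such that $\mathscr E_{n,k}\le C_k(\log n)^{C_k}/n$ for $n\ge3$. Under Assumption 4.4, for all $n\ge1$,*
$$\mathscr E_{n,k}\le C_k/n.$$

### 4.3 On sharpness

The symmetric example of Boïté et al. (2026) rules out a lower bound of order $1/n$ that holds for every target. Breaking the symmetry produces both conjectured rates.

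**Theorem 4.7.** *Let $d=1$ and $\nu=q\delta_1+(1-q)\delta_{-1}$.*

*(a) For every $q\in(0,\frac12)$ there is $c>0$ such that $\liminf_{k\to\infty}\sqrt k\,\mathscr E_{n,k}\ge c/n$ for all $n\ge1$.*

*(b) For every $k$ and all sufficiently small $q>0$, $\liminf_{n\to\infty}n\,\mathscr E_{n,k}>0$.*

**Remark 4.8.** We do not prove the product bound $C/(n\sqrt k)$ uniformly over $n>\sqrt k$. Nor do we remove the logarithms when Assumption 4.4 fails. Like the conjecture, our results concern the exact velocity field and a fixed target. We have not tracked the dependence on $M$ or $d$.

## 5 Conclusion

For discrete targets, the Euler error of a minibatch OT flow decays at least as fast as $1/\sqrt k$ and, for atoms in general position, at least as fast as $1/n$. Both exponents are optimal. The gains multiply when $k\ge n^2$, because a larger minibatch narrows the layer of ambiguous starting points, while a smaller step reduces the fraction of that layer sent to the wrong atom.

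## A Further Related Works

**Discretization of generative flows.** Li et al. (2024) obtain first-order rates, up to logarithms, for probability flow ODEs. Their bounds compare distributions, stop before the terminal time, and use independent noise. Liu et al. (2026) study Euler error for Gaussian-mixture targets under several couplings.

**Geometry of discrete targets.** Wan et al. (2025) use absorbing neighborhoods of atoms to analyze flows with independent coupling. The correspondence between saddles of the distance function and Gabriel edges, which underlies Lemma B.1, is classical in computational geometry (Giesen and John, 2003).

## B Missing Proofs

### B.1 Proposition 3.1

The proof is a variant of the counting argument of Xu (2026). Say that $g$ *balances* $k-1$ points $x_a$ for $N$ if, for every $j$, some labeling with counts $N-e_j$ places each point in the cell of its label. By weak duality such a labeling is optimal. Its value is
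$$\sum_a\max_l(\langle x_a,v_l\rangle-g_l)+\langle N,g\rangle-g_j.$$
Hence a balancing $g$ equals $G$ modulo constants.

A balancing $g$ exists. Take a dual optimizer of the fractional assignment problem with label masses $N_j-1/M$. A primal optimizer sends points only to cells that contain them. By total unimodularity, it is a mixture of labelings with this property and with counts at most $N$. These counts have the form $N-e_j$, and the prescribed mean forces every $j$ to occur.

Almost surely, no Laguerre diagram has $M$ sample points on cell boundaries. Indeed, $M$ ties among $M$ labels contain a cycle, and summing around it gives a nontrivial linear relation among the points. The interior of $\mathcal C_j(G)$ holds at most $N_j-1$ points. Since $k-1=\sum_j(N_j-1)+M-1$, it holds exactly $N_j-1$.

Write $G^N$ to show the counts. If $x$ is interior to $\mathcal C_j(g)$, then $g$ balances a set for $N$ if and only if it balances that set together with $x$ for $N+e_j$. Let $X$ be a $k$-th source point. By exchangeability, for bounded $\psi$,
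$$\mathbb E[p_j(G^N)\psi(G^N)]=\mathbb E\big[\mathbf 1\{X\in\operatorname{int}\mathcal C_j(G^{N+e_j})\}\psi(G^{N+e_j})\big]=\frac{N_j}k\,\mathbb E\psi(G^{N+e_j}).$$
Iterating gives all the moments of $\mathrm{Dirichlet}(N)$. ∎

### B.2 Proposition 4.1

We use two known results.

*Quantile coupling* (Komlós et al., 1975; Mason and Zhou, 2012). Let $W_r$ be the standardized sum of $r$ i.i.d. nondegenerate variables whose moment generating function is finite near zero. Realize $W_r$ as the quantile transform of a standard normal $Z$. There are $C,c_0>0$ such that $|W_r-Z|\le C(1+W_r^2)/\sqrt r$ whenever $|W_r|\le c_0\sqrt r$.

After decreasing $c_0$, this event implies $|W_r|\le2|Z|+C$ and $|W_r-Z|\le C(1+Z^2)/\sqrt r$. It fails with probability at most $2e^{-cr}$.

*Cell masses* (Jeon, 2026, Lemma 7). Identify prices with $\mathbf 1^\perp$. Then $|p(g)-q|\ge c\min(|g-g^*|,1)$ for all $g$. Near $g^*$,
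$$p(g)-q=H(g-g^*)+O(|g-g^*|^2),$$
with $H$ invertible on $\mathbf 1^\perp$.

Generate $N$ by $M-1$ successive binomial draws. Then generate each $\Gamma_j$ as a sum of $N_j$ standard exponentials. Couple each of these draws to its own coordinate of a standard normal vector $Z\in\mathbb R^{2M-1}$.

Outside an event of probability $Ce^{-ck}$, every draw has at least $ck$ summands, and that number is within $C\sqrt k(1+|Z|)$ of its mean. Therefore
$$\Gamma/k=q+\varepsilon A_0Z+O\big(\varepsilon^2(1+|Z|^2)\big)$$
for a fixed matrix $A_0$. The exponential coordinates make $A_0$ surjective.

By Proposition 3.1 we may take $p(G)=\Gamma/\sum_j\Gamma_j$. Inverting the expansion of $p$ gives a fixed surjection $A$ onto $\mathbf 1^\perp$ and an event $\Omega$, with $\mathbb P(\Omega^c)\le Ce^{-ck}$, on which
$$\|\Xi-\varepsilon AZ\|\le C\varepsilon^2(1+|Z|^2),\qquad |Z|\le c_1/\varepsilon.\tag{4}$$
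Here $c_1$ is a sufficiently small constant.

**(a)** On $\Omega$ we have $\|\Xi\|\le C\varepsilon(1+|Z|)$, and the claim follows.

**(b)** Choose $z_0$ with $(Az_0)_l-(Az_0)_i=1$ for all $l\ne i$. Let $\lambda=C'(1+t/\varepsilon)$, with $C'$ large. For small $t_0$ and large $k$, (4) shows that the event in (b) contains $\Omega\cap\{|Z-\lambda z_0|\le1\}$. This has probability at least $ce^{-C\lambda^2}-\mathbb P(\Omega^c)$. The second term is negligible if $t_0$ is small.

**(c)** Rotate $Z$ so that $(AZ)_i-(AZ)_j=\tau_{ij}Z_1$. Put
$$a=t/(\tau_{ij}\varepsilon),\qquad \chi=|Z|^2-Z_1^2,\qquad \delta=C'\varepsilon(1+a^2+\chi).$$
The maps $u\mapsto u\pm C\varepsilon u^2$ have derivative at least $\frac12$ on $|u|\le c_1/\varepsilon$. So on $\Omega$, for large $C'$,
$$Z_1\ge a+\delta\ \Longrightarrow\ \Xi_i-\Xi_j\ge t\ \Longrightarrow\ Z_1\ge a-\delta.$$
The normal hazard rate at $u$ is at most $1+u_+$. Hence
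$$\bar\Phi(a-\delta)\le\bar\Phi(a)e^{\delta(1+a)},\qquad \bar\Phi(a+\delta)\ge\bar\Phi(a)e^{-\delta(1+a+\delta)}.$$
Average over $\chi$, which is independent of $Z_1$. Use its moment generating function in the first bound and Jensen's inequality in the second. Since $\varepsilon(1+a)$ is small, the resulting factors are $\exp(\pm C\varepsilon(1+a)^3)$. For small $t_0$ and large $k$, $\mathbb P(\Omega^c)$ is at most $\varepsilon$ times the lower bound, and so it is absorbed. ∎

### B.3 Lemma 4.2

Suppose $B_i\ge-2\theta\sigma$ at a grid time $s\ge\sigma$. For small $\theta$, this gives $\eta_i-\eta_l\ge sd_{il}/2$ for all $l\ne i$. By (2) and Proposition 4.1(a,b),
$$P_l\le Ce^{-ck\min(s,1)^2},\qquad P_i\ge ce^{-Ck\theta^2\sigma^2},\qquad e^{s(\eta_l-\eta_i+g_l^*-g_i^*)}\le Ce^{-cs^2}.$$
Fix $\theta$ small enough that these imply
$$1-w_i\le C\exp\big(-ck\min(s,1)^2-cs^2\big).\tag{5}$$

While this holds, (1) and (3) bound the total loss of margin after time $\sigma$ by
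$$Ch\sum_{s_r\ge\sigma}e^{-ck\min(s_r,1)^2}\le C(h+\varepsilon)e^{-ck\sigma^2}+Ce^{-ck}.$$
We used that there are $n$ grid times, spaced at least $h$ apart. Since $\sigma\ge\max(h,K\varepsilon)$, the loss is at most $\theta\sigma$ for large $K$ and $k$.

By induction, $B_i\ge-2\theta\sigma$ at all later grid times. At $s_{n-1}=n-1$, (5) gives $|F_{n,k}(x)-v_i|\le Ce^{-ck-c(n-1)^2}\le C\varepsilon h$.

As $n\to\infty$, the Euler polygons converge to the exact trajectory on bounded time intervals. If $x$ is captured for all large $n$, the exact trajectory therefore has $B_i\ge-2\theta$ for all $s>1$. Dividing by $s$ and letting $s\to\infty$ gives $\langle F_k(x)-v_i,v_i-v_l\rangle\ge0$ for all $l$. The only atom with this property is $v_i$. ∎

### B.4 Theorem 4.3

The error is bounded, so we may assume that $k$ is large. Order the scores $\eta_l(0,x)$, and let $i$ and $j$ be the first and second labels. Put $y_0=\eta_i-\eta_j$. Let $\gamma$ be the gap between the first and third scores, with $\gamma=\infty$ if $M=2$. For all $a,r>0$,
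$$\mu\{y_0\le a\}\le Ca,\qquad \mu\{y_0\le a,\ \gamma\le r\}\le Car.\tag{6}$$

The first bound holds because each score difference has a bounded density. For three noncollinear atoms, two score differences have a bounded joint density. For three collinear atoms, the middle score exceeds the corresponding convex combination of the other two by a constant. That constant is positive, since the middle cell has positive mass. Such triples therefore contribute only when $r\ge c$, where the first bound suffices.

**Step 1: wide gaps.** Let $n\ge2$ and $y_0\ge K_1\varepsilon$, with $K_1$ large. Let $\sigma$ be the first grid time at least $K\varepsilon$. It is at most $1$, since $s_{\lfloor n/2\rfloor}\in[\frac12,1]$.

At earlier grid times, (3) gives $B_i\ge K_1\varepsilon-CK\varepsilon\ge K_1\varepsilon/2$. By (2) and Proposition 4.1(a), $1-w_i\le Ce^{-cK_1^2}$ at those times. Thus $B_i(\sigma)\ge-C\sigma e^{-cK_1^2}\ge-\theta\sigma$, and $x$ is captured by $i$.

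**Step 2: drift inside the layer.** Put $b=\varepsilon+h$, $R=\min(\gamma,r_0)$ and $\omega=\varepsilon^2/R^2$. In Steps 2 and 3 we show that $x$ is also captured by $i$ if
$$R\ge K_2b,\qquad K_3\,\varepsilon(b+\omega)\le y_0<K_1\varepsilon.\tag{7}$$
The constants are chosen in this order: $L$ and $t_1$; then $\kappa$, $r_0$, $\alpha$; then $K_2$ and $K_3$; and finally the lower bound on $k$.

Along the Euler trajectory, write
$$y=\eta_i-\eta_j,\qquad Y=y(\varepsilon+s)/\varepsilon^2,\qquad \xi=\Xi_i-\Xi_j.$$
Suppose that $s,y\le t_1$ and $y\ge L(s^2+\varepsilon^2)$. Set $a=sd_{ij}/(\tau_{ij}\varepsilon)$ and $\beta=y/(\tau_{ij}\varepsilon)$. The normal hazard rate at $u\ge0$ is at least $c(1+u)$, so Proposition 4.1(c) gives
$$s|g_i^*-g_j^*|+\log\frac{\mathbb P(\xi\ge y+sd_{ij})}{\mathbb P(\xi\le-sd_{ij})}\le-c\beta(1+a+\beta)+C\varepsilon(1+a+\beta)^3\le-cY.\tag{8}$$
The last step holds for large $L$ and small $t_1$, because $\varepsilon(1+a+\beta)^2\le C(L^{-1}+t_1)\beta$.

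Now consider grid times $s\le\kappa R$. Score differences move at bounded speed. For small $\kappa$ and $r_0$, we therefore have $s,y\le t_1$, and $\eta_i-\eta_l-sd_{il}\ge R/2$ for $l\notin\{i,j\}$. If $y\ge0$, then (2) and Proposition 4.1(a) yield
$$P_i\ge\mathbb P(\xi\le-sd_{ij})-Ce^{-ckR^2},\qquad P_j\le\mathbb P(\xi\ge y+sd_{ij})+Ce^{-ckR^2},\qquad P_l\le Ce^{-ckR^2}.$$
By Proposition 4.1(b), $\mathbb P(\xi\le-sd_{ij})\ge ce^{-Ck\kappa^2R^2}$. For small $\kappa$, each term $Ce^{-ckR^2}$ is thus at most $C\omega$ times this probability.

Together with (8), whenever $y\ge L(s^2+\varepsilon^2)$ we obtain
$$w_j/w_i\le e^{-cY}+C\omega,\qquad \sum_{l\ne i,j}w_l/w_i\le C\omega.\tag{9}$$
During the next step, $y$ changes at the rate
$$\Big\langle m-\frac{v_i+v_j}2,v_i-v_j\Big\rangle=d_{ij}(w_i-w_j)+O(\omega)\ge c\min(1,Y)-C\omega.$$
If also $y\ge y_0$, then $Y\ge K_3\omega$. Since $\omega\le K_2^{-2}$, we conclude that
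$$y(s_{r+1})-y(s_r)\ge c\,\Delta_r\min(1,Y(s_r)).\tag{10}$$

We check by induction that $y\ge y_0$ and $y\ge L(s^2+\varepsilon^2)$ at all grid times up to $\kappa R$. Both hold at $s=0$ if $K_3\ge L$. When they hold, (7) gives $Y\ge K_3(h+s)$. By (1), the barrier $L(s^2+\varepsilon^2)$ increases by at most $8L\Delta_r(h+s)$ in one step. The increment (10) is at least this large when $K_3$ is large and $r_0$ is small.

**Step 3: capture.** For small $\alpha$ and large $K_2$, there are increasing grid times
$$\sigma_1\in[\alpha R,2\alpha R],\qquad \sigma_2\in[3\alpha R,4\alpha R],\qquad \sigma\in[\kappa R/2,\kappa R],$$
with $\sigma\ge K\varepsilon$. Since $y_0\ge\varepsilon\omega$, we have $Y(\sigma_1)\ge\alpha\varepsilon/R$.

The quantity $Y$ is nondecreasing, so (10) gives $y(\sigma_2)\ge c\alpha^2\varepsilon$. Hence $Y\ge c\alpha^3K_2$ on $[\sigma_2,\sigma]$. By (3) and (9),
$$B_i(\sigma)\ge-C\big(\alpha R+\sigma e^{-c\alpha^3K_2}+\sigma K_2^{-2}\big)\ge-\theta\sigma,$$
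if $\alpha$ is small and then $K_2$ is large. So $x$ is captured by $i$.

**Step 4: the exceptional set.** Suppose $K_2b\le r_0$. Points covered by neither Step 1 nor (7) lie in
$$\{y_0<K_1\varepsilon,\ \gamma<K_2b\}\ \cup\ \{y_0<2K_3\varepsilon b\}\ \cup\ \{y_0<2K_3\varepsilon^3/R^2,\ R\ge K_2b\}.$$
By (6), the first two sets have mass $O(\varepsilon b)$. Summing (6) over dyadic ranges of $R$ bounds the mass of the third by $C\varepsilon^3/b\le C\varepsilon b$.

Every other point is captured by $i$ for this $n$. It is also captured for all larger $n$, since (7) only weakens as $h$ decreases. Lemma 4.2 gives $\mathscr E_{n,k}\le C\varepsilon b$.

If $K_2b>r_0$, it suffices to show that $\mathscr E_{n,k}\le C\varepsilon$. For $n\ge2$ this follows from Step 1 and (6). For $n=1$, Step 1 still identifies $F_k$ outside a set of mass $C\varepsilon$. Moreover $|m(0,x)-v_i|\le Ce^{-ck\min(y_0,1)^2}$, which has mean $O(\varepsilon)$ by (6). ∎

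### B.5 Proposition 4.5

If all $k$ targets equal $v_j$, every source point receives label $j$. So $a_j\ge q_j^k$. This is the argument by which Chen and Levine (2026) compare $\pi_k$ with the independent coupling.

Translating all source points by the same vector leaves the optimal matching unchanged. Hence
$$a_j(x)=\int\psi_j(u_1,\dots,u_{k-1})\prod_l\varphi(u_l+x)\,du$$
for some $0\le\psi_j\le1$. It follows that $\log a_j$ is bounded, with bounded first and second derivatives.

Differentiating the weights gives
$$\nabla m=s\Sigma+\sum_jw_j(v_j-m)\,\nabla\log a_j(z-sv_j)^\top,\tag{11}$$
as well as $\|\nabla^2m\|\le C(1+s)^2$ and $|\partial_sm|\le C(1+s+|z|)$.

At a unit vector $u$, the quadratic form of the sum in (11) has absolute value at most
$$C\langle\Sigma u,u\rangle^{1/2}\le\frac s2\langle\Sigma u,u\rangle+\frac C{1+s}.$$
So the symmetric part of $\nabla m$ dominates $\frac s2\Sigma-\frac C{1+s}I$. Its largest eigenvalue $\Lambda$ is its trace minus the other eigenvalues, and therefore
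$$-\frac C{1+s}\le\Lambda\le\operatorname{div}m-\frac s2\lambda_2+\frac C{1+s}.\tag{12}$$
Along the exact trajectory, the continuity equation $\partial_s\rho+\operatorname{div}(\rho m)=0$ gives
$$\exp\int_0^T\operatorname{div}m\,ds=\varphi(x)/\rho_T(z(T)).\tag{13}$$

On $[0,T]$, both trajectories have norm at most $CT$. By (1), $|\hat z'-m(s,\hat z)|\le ChT^3$. As long as $E=|\hat z-z|\le T^{-3}$, Taylor's formula gives
$$E'\le(\Lambda+C/T)E+ChT^3.$$
By the lower bound in (12), the integral of $\Lambda$ over any subinterval is at most $\int_0^T\Lambda+C\log T$. Grönwall's inequality then gives $E\le hT^C\exp\int_0^T\Lambda$. By (12) and (13), this is less than $\delta_T(x)$ when $p$ is large. Thus $E$ never reaches $T^{-3}$, and the claim follows. ∎

### B.6 Theorem 4.6

We may assume that $n$ is large. We use three observations.

First, $w_j$ is proportional to $e^{-s^2|\zeta-v_j|^2/2}$, up to factors bounded above and below.

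Second, $\zeta$ moves toward $m$ under both the flow and the Euler scheme. So a convex set is forward invariant if $m$ lies in its interior whenever $\zeta$ lies in the set.

Third, $z(T)$ has density $\rho_T$. Hence $\zeta(T)$ has the law of $X_1+X_0/T$, and
$$\mu\{|x|\le T,\ \rho_T(z(T))\le a\}\le CaT^d.\tag{14}$$

**Arbitrary atoms.** In a small fixed ball around $v_i$, we have $|m-v_i|\le Ce^{-cs^2}$. These balls are therefore invariant at large times.

Take $T=A\sqrt{\log n}$, with $A$ large. Outside a set of mass $Ch$, we have $|x|\le T$, and $\zeta(T)$ lies in one of the concentric balls of half the radius. By (14), $\delta_T(x)\le T^{-3}$ outside a further set of mass $ChT^{p+3+d}$.

For the remaining points, Proposition 4.5 places the Euler trajectory in the same ball at the next grid time. The two outputs then differ by at most $Ce^{-cn^2}$. This proves the first claim.

**Atoms in general position.** Call $\{i,j\}$ a *Gabriel pair* if the closed ball with diameter $[v_i,v_j]$ contains no other atom. Each atom forms such a pair with a nearest neighbor. At every point of a Gabriel segment, all other atoms are strictly farther away than the nearer endpoint.

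An *$r$-tube* is the closed $r$-neighborhood of a Gabriel segment. We say that a trajectory lies in a tube when $\zeta$ does. For a Gabriel pair, put
$$D=|v_i-v_j|,\qquad e=\frac{v_i-v_j}D,\qquad y=\Big\langle z-s\frac{v_i+v_j}2,e\Big\rangle.$$
For small $\delta_0$, in the $3\delta_0$-tube,
$$m=\frac{v_i+v_j}2+\frac D2\tanh(\ell/2)\,e+\mathrm{rem},\qquad \ell=sDy+\log\frac{a_i(z-sv_i)}{a_j(z-sv_j)},\tag{15}$$
where $\mathrm{rem}$ and its $z$-gradient are $O(e^{-cs^2})$. Tubes with radius between $\delta_0$ and $3\delta_0$ are thus invariant for $s\ge T_0$, a large constant.

Let $T(x)$ be the least integer $T\ge\max(T_0,|x|)$ at which the exact trajectory lies in a $\delta_0$-tube. By the third observation, $\mu\{T(x)>T\}\le Ce^{-cT^2}$.

**Lemma B.1.** *Under Assumption 4.4, at $T=T(x)$,*
$$\varphi(x)\exp\Big(-\frac12\int_0^Ts\lambda_2\,ds\Big)\le Ce^{-cT^2}.$$

*Proof.* We first claim that, for large $s$ and outside all $\delta_0$-tubes,
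$$|\zeta-m|^2+\lambda_2\ge c.\tag{16}$$
Otherwise, along a sequence with $s\to\infty$, the pair $(\zeta,w)$ converges to some $(\zeta^*,w^*)$. Here $w^*$ is supported on atoms nearest to $\zeta^*$, has mean $\zeta^*$, and has covariance of rank at most one.

The support of $w^*$ lies on both a line and a sphere, so it has at most two points. Then $\zeta^*$ is either an atom or the midpoint of two atoms whose open diametral ball is empty. By Assumption 4.4, $\zeta^*$ lies on a Gabriel segment. This is a contradiction.

Next put $Q(s)=-\log\rho_s(z(s))$. By (11) and (13), $Q'=s\operatorname{Tr}\Sigma+O(1)$. Average the identity $Q=-\log f_j(z-sv_j)+\log w_j$ with the weights $w_j$. Conditional orthogonality gives
$$Q=\frac12\sum_jw_j|z-sv_j|^2+O(1)=\frac{s^2}2\big(|\zeta-m|^2+\operatorname{Tr}\Sigma\big)+O(1).$$
Consequently, for $s\ge1$,
$$(Q/s^2)'=-|\zeta-m|^2/s+O(s^{-2}).$$
For $s\ge\max(1,|x|)$, the quantity $Q/s^2$ is bounded. So $\int|\zeta-m|^2\,ds/s\le C$ over any interval of such times.

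Let $A$ be large. If $T\le A(T_0+|x|)$, then $\varphi(x)\le Ce^{-cT^2}$ and we are done. Otherwise, minimality of $T$ and invariance show that the trajectory avoids all $\delta_0$-tubes on $[T/A,T-1]$. By (16),
$$\int_{T/A}^{T-1}\lambda_2\,\frac{ds}s\ge c\log(A/2)-C\ge1.$$
Hence $\int_0^Ts\lambda_2\,ds\ge T^2/A^2$. ∎

We now study one tube. Choose $K$ so that $y>K/s$ implies $\ell\ge1$, and $y<-K/s$ implies $\ell\le-1$. By (15), both regions are forward invariant for $s\ge T_0$, and $|y|$ grows at least linearly in them.

An exact trajectory that enters the first region ends at $v_i$. An Euler trajectory that lies in it at a grid time $s\le n/2$ has output within $Ce^{-cn^2}$ of $v_i$. The second region leads to $v_j$ in the same way.

Entering either region is an open condition on the starting point. By connectedness, each line parallel to $e$ that meets the $\delta_0$-tube at time $T$ contains a point $z_*$ of that tube whose exact trajectory satisfies $|y|\le K/s$ forever. We call such a trajectory *undecided*.

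**Lemma B.2.** *Let $T_0\le T\le\log n$, and let $z_*(s)$ be undecided. Suppose that the Euler trajectory lies in the $2\delta_0$-tube at time $T$. Write $\hat z-z_*=\alpha e+\beta$, with $\beta\perp e$. If $\alpha>|\beta|+hT^3$ at time $T$, then the Euler output is within $Ch$ of $v_i$. Under the same conditions, an exact trajectory ends at $v_i$. The symmetric statements hold for $-\alpha$ and $v_j$.*

*Proof.* The Euler trajectory remains in the $3\delta_0$-tube, where $|\hat z'-m(s,\hat z)|\le Chs^3$. Along $z_*$, the quantity $\ell$ is bounded. While $\alpha\ge|\beta|$,
$$\ell(\hat z)-\ell(z_*)\ge sD\alpha-C\alpha\ge sD\alpha/2.$$
The remainders in (15) differ by at most $Ce^{-cs^2}\min(1,\alpha)$. Therefore, for large $T_0$,
$$(\alpha-|\beta|)'\ge c\min(1,s\alpha)-Chs^3.$$

If $\alpha\ge hs^3$ and $T_0\le s\le c'n^{1/3}$, with $c'$ small, the right side is at least $3hs^2$. So $\alpha-|\beta|-hs^3$ stays positive throughout this range.

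At a grid time in $[c'n^{1/3}/2,c'n^{1/3}]$ we get $\alpha\ge c>2K/s$, and hence $y>K/s$. The argument for an exact trajectory is the same, without the term $Chs^3$. ∎

*Proof of the second claim of Theorem 4.6.* The set $\{T(x)>\log n\}$ has mass $O(h)$. Fix an integer $T\le\log n$ and a tube, and consider points with $T(x)=T$ that lie in this tube at time $T$. Write $z=z(T)$. By Lemma B.1,
$$\delta_T(x)\le\delta(z):=Che^{-cT^2}/\rho_T(z).$$
By (14), the points with $\delta(z)>T^{-3}$ have mass at most $ChT^{3+d}e^{-cT^2}$.

For the other points, Proposition 4.5 gives $|\hat z(T)-z|\le\delta(z)$. Fix an undecided point $z_*$ on each line parallel to $e$. By Lemma B.2, the two outputs agree up to $Ch$ unless
$$|z-z_*|\le2\delta(z)+hT^3.$$

In that case $|z-z_*|\le C/T$. Since $|\nabla\log\rho_T|\le CT$ in the tube, $\rho_T(z)$ and $\rho_T(z_*)$ are comparable. Also $\rho_T(z_*)\le Ce^{-cT^2}$, because $z_*/T$ is bounded away from all atoms. So the integral of $\rho_T$ over the exceptional part of each line is at most
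$$C\rho_T(z_*)\big(\delta(z_*)+hT^3\big)\le ChT^3e^{-cT^2}.$$

The lines that meet the tube have a cross-section of measure at most $CT^{d-1}$. Summing over tubes and over $T$ gives
$$\mathscr E_{n,k}\le Ch+Ch\sum_TT^{3+d}e^{-cT^2}\le Ch.\qquad∎$$

### B.7 Theorem 4.7

Denote the labels by $\pm$, and let $b=\Phi^{-1}(1-q)>0$. The exact flow is increasing and transports $\mu$ to $\nu$, so $F_k(x)=\operatorname{sign}(x-b)$. Optimal matching is sorting. Hence, with independent binomials,
$$a_+(x)=\mathbb P\big(\mathrm{Bin}(k-1,\Phi(x))\ge\mathrm{Bin}(k,\Phi(b))\big).$$

**(a)** Let $\vartheta=\arcsin\sqrt\Phi$. Cramér's theorem for a difference of Bernoulli variables gives
$$k^{-1}\log a_\pm(x)\longrightarrow2\log\cos\big([\pm(\vartheta(b)-\vartheta(x))]_+\big).$$
By monotonicity, the convergence is locally uniform. Put
$$\Psi(s,z)=\vartheta(z-s)+\vartheta(z+s)-2\vartheta(b).$$
Comparing the two exponents shows that $m(s,z_k)\to-1$ whenever $s>0$, $z_k\to z$ and $\Psi(s,z)<0$.

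The function $\vartheta'$ is even and bounded. The hazard rate $\mathsf H=\varphi/\bar\Phi$ satisfies $\mathsf H'<1$ (Sampford, 1953). So for $x>0$,
$$(\log\vartheta')'(x)=-x+\tfrac12\big(\mathsf H(x)-\mathsf H(-x)\big)<0.$$
It follows that $\Psi(s,b)\le-cs^2$ for $0<s\le1$.

Start from $x=b+\varepsilon t$, with $t>0$. By the central limit theorem, $m(0,x)\to2\Phi(t/\tau)-1$, where $\tau=\sqrt{2q(1-q)}/\varphi(b)$. This limit is less than $1$, so Fatou's lemma settles the case $n=1$.

For $n\ge2$, the first iterate converges to $z=b+s_1(2\Phi(t/\tau)-1)$. If $t<c's_1$, then
$$\Psi(s_1,z)\le-cs_1^2+Cs_1t<0.$$
Motion at velocity $-1$ keeps $z+s$ fixed and decreases $z-s$, so it keeps $\Psi$ negative. By induction, all later velocities tend to $-1$, and so does the output. The exact output is $+1$. Fatou's lemma gives
$$\liminf_k\sqrt k\,\mathscr E_{n,k}\ge2\varphi(b)c's_1\ge c/n.$$

**(b)** Let $z_*$ be the exact trajectory from $b$. It is undecided, because points on its two sides have different limits. Put $\rho^*_s=\rho_s(z_*(s))$, which is at most $Ce^{-cs^2}$.

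Start the Euler scheme at $b+ht$, and fix $T$. The local truncation error is $-\frac12\Delta_r^2z_*''+o(h^2)$. Linearizing, and using (1) and (13), we get
$$\hat z(T)-z_*(T)=h\,\frac{\varphi(b)t-I_T}{\rho_T^*}+o(h),\qquad I_T=\frac12\int_0^T(1+s)^2z_*''\rho_s^*\,ds.$$
The integral converges absolutely to a limit $I$.

Suppose that $I>0$ and $0<t<I/(2\varphi(b))$. For large fixed $T$ and all large $n$, the difference above is less than $-hT^3$. By Lemma B.2, the Euler output tends to $-1$, while the exact output is $+1$. Fatou's lemma gives $\liminf_nn\mathscr E_{n,k}\ge I$.

It remains to show that $I>0$ for small $q$. From here on, constants depend only on $k$. Assume $kq\le\frac12$, so that $a_+\le kq$ and $a_-\ge\frac12$. Put
$$u=z_*-s,\qquad v=z_*+s,\qquad \lambda=f_+(u)/f_-(v).$$
Then $v'=2\lambda/(1+\lambda)$. The mass to the right of $z_*$ stays equal to $q$, which means that
$$S(s):=\int_{-\infty}^uf_+=\int_v^\infty f_-.$$
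We have $v\ge b$, since $v$ increases. We also have $v\ge s$. Otherwise $u<-s$, and then $\bar\Phi(v)\le2S\le\Phi(u)<\bar\Phi(s)$, a contradiction.

Since $\frac12z_*''\rho_s^*=f_-(v)\,(\log(1+\lambda))'$, we can integrate by parts. The function $a_-$ is nonincreasing, so $-(\log f_-)'(v)\ge b$. Also $\lambda(0)\le1$. Therefore
$$I\ge-\varphi(b)+\int_0^\infty\log(1+\lambda)\,f_-(v)\,(1+s)\big[(1+s)bv'-2\big]\,ds.$$
Split the bracket into $\frac12(1+s)bv'-2$ and $\frac12(1+s)bv'$.

The first part is negative only if $v'<4/(b(1+s))$. For $b\ge4$, we then have $\log(1+\lambda)\le v'$. So this part contributes at least
$$-\frac8b\int_0^\infty\varphi(\max(b,s))\,ds\ge-C\varphi(b).$$

The second part is nonnegative. Restrict it to the interval $J$ on which $S$ falls from $q/2$ to $q/4$. On $J$, the bounds $f_+\le kq\varphi$ and $\int f_+=q$ force $|u|\le C$. The bound $\bar\Phi(v)\ge q/4$ forces $v\le b+C/b$. Thus on $J$,
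$$s=b/2+O(1),\qquad f_-(v)\asymp\varphi(b)\asymp bq.$$
In particular $|J|\le C$. Since $\int_Jf_-(v)v'=q/4$, we also have $\int_Jv'\ge c/b$.

Using $\log(1+\lambda)\ge v'/2$ and the Cauchy–Schwarz inequality, the second part contributes at least
$$c\varphi(b)\,b^3\int_J(v')^2\ge c\varphi(b)\,b.$$
Altogether $I\ge\varphi(b)(cb-C)$. This is positive for small $q$, since $b\to\infty$ as $q\to0$. ∎
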